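# A Discrete-Time Probing Adaptive State Tracking Control Scheme with an Asymptotically Optimal Transient Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the transient of multi-input discrete-time adaptive state tracking must be under large parameter uncertainty. The plant has $n$ states and a fixed number $m\ge2$ of inputs. It is matched to a stable, controllable reference model whose controllability indices differ by at most one. Its unknown state coefficients have norm at most $R$, and its unknown input gain lies in a known compact convex set of nonsingular matrices. We study the exponent with which the worst-case peak tracking error grows as $R\to\infty$. As $n\to\infty$, the smallest exponent over all causal controllers is asymptotic to $m\ln n/\ln\ln n$. A least-squares scheme with a finite probing phase, which uses the bound $R$, attains this value to leading order and achieves asymptotic tracking. In contrast, every certainty-equivalence scheme whose estimates fit the past data has an exponent of order $m\ln n$. This class includes least squares on the one-step error model. Such schemes therefore miss the optimal exponent by a factor of order $\ln\ln n$.

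## 1 Introduction

Adaptive state tracking asks the state of an unknown plant to follow that of a reference model. For discrete-time plants, Tao [1] gave gradient designs, and Zhao and Tao [2] gave a multi-input least-squares design. Both prove signal boundedness and asymptotic tracking. The law in [2] minimizes an accumulated estimation error, and it tracks better than a gradient law in simulation. These results do not say how large the tracking error becomes before it converges, or whether optimal estimation gives an optimal transient. The size of the transient matters for the robots in [2], which can collide during adaptation.

Worst-case transients have been studied in other settings. Chen and Hazan [3] control general controllable plants with a start-up cost exponential in the system size. The exponent of the norm bound in their identification phase is at least linear in $n$, and their exponential lower bound uses $m=n$ inputs. Ho [4] found the exact minimax peak for a scalar plant with bounded disturbances. There, certainty equivalence with a data-consistent estimate is optimal and probing is harmful. He left open whether this extends to higher dimensions. Rantzer [5], [6] derived minimax dual controllers for an $\ell_2$-gain criterion in fully actuated and single-input cases. That an input can serve both learning and control goes back to Feldbaum [7].

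This paper treats matched multi-input plants, letting first $R\to\infty$ and then $n\to\infty$ with $m\ge2$ fixed. For reference models whose controllability indices differ by at most one, it makes three contributions:

- A probing scheme with transient exponent at most $(1+o(1))\,m\ln n/\ln\ln n$.
- A lower bound for all causal controllers with the same leading term.
- A proof that every data-consistent certainty-equivalence scheme has an exponent of order $m\ln n$. The scalar optimality of such schemes thus fails for multi-input plants of high order.

Section 2 formulates the problem and states the main theorem. Section 3 analyzes least squares, Section 4 develops the probing scheme, and Section 5 proves the lower bounds. Two technical lemmas are proved in the Appendix.

## 2 Problem Statement and Background

### 2.1 Discrete-Time Adaptive State Tracking Control Problem

**Plant and reference model.** Consider

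$$x(t+1)=Ax(t)+Bu(t),\qquad x_m(t+1)=A_mx_m(t)+B_mr(t),$$

where $x(t)\in\mathbb R^n$ is measured and $u(t)\in\mathbb R^m$, $m\ge2$. The tracking error is $e=x-x_m$. Norms are Euclidean or Frobenius unless marked otherwise.

**Assumption (A1):** $A_m$ is Schur stable, $(A_m,B_m)$ is controllable, and $B_m$ has rank $m$.

**Assumption (A2):** $\|x(0)\|$, $\|x_m(0)\|$ and all $\|r(t)\|$ are at most $1$.

**Assumption (A3):** $A=A_m-B_m\Theta_1^{*T}$ and $B=B_m\Theta_2^*$, with $\|\Theta_1^*\|\le R$.

**Assumption (A4):** $\Theta_2^*\in\mathcal G$, a known compact convex set of nonsingular matrices.

Assumption (A3) is the matching condition of [2]. Assumption (A4) covers diagonal gains with known signs and magnitude bounds. Let $\mu$ and $\underline\mu$ be the largest and smallest controllability indices of $(A_m,B_m)$. For a generic pair they are $\lceil n/m\rceil$ and $\lfloor n/m\rfloor$.

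**Control objective.** A *scheme* assigns a causal, Borel measurable controller to each $R$. Let $J(R)$ be the supremum of $\|e(t)\|$ over all times and all data allowed by (A2)–(A4). The scheme's *transient exponent* is

$$\nu=\limsup_{R\to\infty}\frac{\ln J(R)}{\ln R}.$$

We seek its infimum $\nu^*$ over all schemes, and a scheme near $\nu^*$ that also gives $e(t)\to0$.

**Notation.** Except in statements about $n\to\infty$ or $\mu\to\infty$, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$. They are uniform in time and in the data allowed by (A2)–(A4). Their constants may depend on $A_m$, $B_m$, $\mathcal G$ and the constant $C_0$ below. The standard basis vectors are $\mathbf e_i$.

**Certainty-equivalence schemes.** Put $\Theta^{*T}=[\Theta_1^{*T},\Theta_2^*]$ and $\omega=[-x^T,u^T]^T$. The signal

$$\eta(t+1)=(B_m^TB_m)^{-1}B_m^T\big(x(t+1)-A_mx(t)\big)=\Theta^{*T}\omega(t)$$

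is measured. For an estimate $\Theta^T(t)=[\Theta_1^T(t),\Theta_2(t)]$, let $\tilde\Theta=\Theta-\Theta^*$ and

$$\epsilon(t+1)=\Theta^T(t)\omega(t)-\eta(t+1)=\tilde\Theta^T(t)\omega(t).$$

The certainty-equivalence control law is

$$u(t)=\Theta_2^{-1}(t)\big(\Theta_1^T(t)x(t)+r(t)\big).\tag{2.1}$$

It gives $\eta(t+1)=r(t)-\epsilon(t+1)$, so that

$$e(t+1)=A_me(t)-B_m\epsilon(t+1).\tag{2.2}$$

We call a scheme of the form (2.1) *consistent* if $\Theta_2(t)\in\mathcal G$ and, for some $C_0$ independent of $R$,

$$\|\tilde\Theta(t)\|\le C_0R,\qquad\|\tilde\Theta^T(t)\omega(s)\|\le C_0R\quad(0\le s<t)\tag{2.3}$$

for all data allowed by (A2)–(A4). Any rule that selects a model satisfying (A3)–(A4) and fitting the past data is consistent. So is least squares, by Lemma 3.1.

### 2.2 Technical Issues

**Issue I: The best possible transient.** Each unknown direction of the state can amplify the error by a factor $R$, which suggests the exponent $n$. But the state is generated by only $m$ signals. We must find how much this structure helps.

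**Issue II: The need for probing.** Probing enlarges the state, which is the quantity to be kept small. We must decide whether it can still lower the exponent.

The following theorem resolves both issues.

**Theorem 2.1.** *Fix $m\ge2$. Assume (A1)–(A4) and $\mu-\underline\mu\le1$.*

*(i) As $n\to\infty$, uniformly over such reference models,*
$$\nu^*=(1+o(1))\,\frac{m\ln n}{\ln\ln n}.$$
*The scheme of Section 4 attains this value to leading order. For all large $R$ it also gives bounded signals and $e(t)\to0$.*

*(ii) Every consistent certainty-equivalence scheme satisfies*
$$(m-1)\ln n-C_m\le\nu\le26\,m\ln n+C_m,$$
*where $C_m$ depends only on $m$.*

Part (i) follows from Theorems 4.1 and 5.1, and part (ii) from Theorems 3.1 and 5.2. Those theorems allow arbitrary controllability indices.

## 3 Least-Squares Adaptive Control Algorithm

### 3.1 Adaptive Law and Its Properties

We use the classical least-squares law with projection [8]. Start from $P(0)=I$, $\Theta_1(0)=0$ and $\Theta_2(0)\in\mathcal G$, and set

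$$P^{-1}(t+1)=P^{-1}(t)+\omega(t)\omega^T(t),\qquad\bar\Theta=\Theta(t)-P(t+1)\omega(t)\epsilon^T(t+1).\tag{3.1}$$

Then $\Theta(t+1)$ is the projection of $\bar\Theta$ onto $\{\Theta:\Theta_2\in\mathcal G\}$ in the norm $(\operatorname{tr}X^TP^{-1}(t+1)X)^{1/2}$.

**Lemma 3.1.** *For every input sequence, the law (3.1) satisfies (2.3). If $\omega$ is bounded, then $\epsilon\in L^2$.*

**Proof:** Let
$$V(t)=\operatorname{tr}\tilde\Theta^T(t)P^{-1}(t)\tilde\Theta(t)=\|\tilde\Theta(t)\|^2+\sum_{s<t}\|\tilde\Theta^T(t)\omega(s)\|^2.$$
Projection does not increase the distance to $\Theta^*$, so expanding (3.1) gives
$$V(t+1)\le V(t)-\frac{\|\epsilon(t+1)\|^2}{1+\omega^T(t)P(t)\omega(t)}.$$
Both claims follow from $V(0)=O(R^2)$ and $P(t)\le I$. ∇

**Remark 3.1.** The law in [2] uses filtered regressors, and its estimate lags (3.1) by one step. We do not claim that it satisfies (2.3). The lower bound of Theorem 5.1 does apply to it.

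### 3.2 Parameterized Estimation Error Equation

By the controllable canonical form [9], there are coordinates $\xi=Sx$ with components $\xi_{ij}$, $1\le i\le m$, $0\le j<\mu_i$, such that

$$\xi_{ij}(t+1)=\xi_{i,j-1}(t)\quad(j\ge1),\qquad y(t+1)=F\xi(t)+G\eta(t+1).\tag{3.2}$$

Here the $\mu_i$ are the controllability indices, $y_i=\xi_{i0}$, and $G$ is nonsingular. We scale $S$ so that $\|S^{-1}\|\le1/2$.

Set $y(t)=0$ for $t<0$. Then $\xi_{ij}(t)=y_i(t-j)+O(1)$, where the remainder comes from the initial state. We identify a signal with its power series, $y=\sum_ty(t)z^t$. Thus $z$ is the unit *delay*, and products are convolutions.

**Lemma 3.2.** *Suppose that (2.3) holds and $\Theta_2(t)\in\mathcal G$ for all $t$. For each $t\ge1$ there is an $m\times m$ polynomial matrix $E^t=\sum_{j=0}^{\mu}E^t_jz^j$, with $E^t_j=O(R)$ and $(I+E_0^t)^{-1}=O(1)$, such that*

$$G\epsilon(t)=(E^ty)(t)+O(R),\qquad(E^ty)(s)=O(R)\quad(0\le s<t).\tag{3.3}$$

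*Consequently, for every scalar series $q=1+q_1z+\cdots$,*

$$(E^tqy)(t)=(E^ty)(t)+O\Big(R\sum_{j=1}^t|q_j|\Big).\tag{3.4}$$

**Proof:** For $s\ge1$, (3.2) gives
$$u(s-1)=\Theta_2^{*-1}\big(G^{-1}(y(s)-F\xi(s-1))+\Theta_1^{*T}x(s-1)\big).$$
Since $\tilde\Theta_2=O(1)$, it follows that
$$G\tilde\Theta^T(t-1)\omega(s-1)=E_0^ty(s)+X\xi(s-1),$$
where $X=O(R)$ does not depend on $s$ and $I+E_0^t=G\Theta_2(t-1)\Theta_2^{*-1}G^{-1}$.

Replace $\xi(s-1)$ by delayed values of $y$. This defines $E^t$ and leaves a remainder $O(R)$. Taking $s=t$, and using (2.3) for $1\le s<t$, gives (3.3). The case $s=0$ is immediate. Finally, $q$ is scalar and commutes with $E^t$, which gives (3.4). ∇

### 3.3 Transient Performance

By (3.3), each new record of the estimation error comes from a filter whose earlier output was small. The next lemma, proved in Appendix A, limits the growth that this allows.

**Lemma 3.3.** *Let $\beta\ge2$. Let $W$ be nondecreasing, with $W(t)=1$ for $t\le0$ and $W(t+1)\le\beta W(t)$. Let $v(t)\in\mathbb R^m$ satisfy $\|v(t)\|_\infty\le W(t)$. Suppose that whenever $W(\tau)>W(\tau-1)$, there is a polynomial row $\phi$ of degree at most $\mu$, with absolute coefficient sum at most $\beta$, such that*
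$$|(\phi v)(s)|\le1\quad(s<\tau),\qquad|(\phi v)(\tau)|\ge W(\tau).$$
*Then $\sup_tW(t)\le(144m(\mu+1)\beta^3)^{6m\lceil\log_2(\mu+1)\rceil+4m}$.*

**Theorem 3.1.** *Under (A1)–(A4), every consistent certainty-equivalence scheme has bounded signals and satisfies*
$$\nu\le18m\lceil\log_2(\mu+1)\rceil+12m+1.$$
*With the law (3.1), also $e(t)\to0$.*

**Proof:** Let $b$ be a constant multiple of $R$ that bounds both $O(R)$ terms of (3.3) in the maximum norm. Put
$$W(t)=\max\{1,\ \|G\epsilon(s)\|_\infty/(2b):1\le s\le t\}.$$
By (2.2), $\|x(t)\|$ and $\|y(t)\|_\infty$ are at most $C_1bW(t)$ for a constant $C_1$. By (2.1), (2.3) and (A4), $\epsilon(t+1)=O(R(1+\|x(t)\|))$. Hence $W(t+1)=O(RW(t))$.

If $W(\tau)>W(\tau-1)$, then some row $\phi'$ of $E^\tau$ has $|(\phi'y)(\tau)|\ge bW(\tau)$ and $|(\phi'y)(s)|\le b$ for $s<\tau$. Apply Lemma 3.3 with $v=y/(C_1b)$, $\phi=C_1\phi'$ and $\beta=O(R)$. This gives boundedness and the bound on $\nu$. The last claim follows from Lemma 3.1 and (2.2). ∇

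## 4 Probing Adaptive Control Algorithm

A scalar filter commutes with the plant. Dividing the recorded signals by a scalar series $c$ therefore produces another valid experiment, with output $p=y/c$. By (3.4), the next estimation error is governed by the sizes of $p$ and $1/c$, even if $y$ is much larger. Our controller revises $c$ after each measurement so that $p$ stays small.

The estimator (3.1) runs at all times. Probing lasts for a number of steps that depends only on $m$ and $\mu$, so inductions over these steps affect only the constants in $O(\cdot)$.

### 4.1 Probing Signals

Let $\Gamma=G\Theta_2^*$, with columns $g_i$. A directly chosen input gives, by (3.2),

$$y(t)=\Gamma u(t-1)+O\Big(R\big(1+\max_{s<t}\|y(s)\|\big)\Big).\tag{4.1}$$

To *steer to* a value $y^*(t)$ means to use (2.1) at time $t-1$ with $r$ replaced by $G^{-1}(y^*(t)-F\xi(t-1))$. By (3.2) and (3.3), this gives

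$$y(t)=y^*(t)-(E^ty)(t)+O(R).\tag{4.2}$$

**Ramps.** Let $h>1$ and $a_i=aR^{h(i-1)}$. We say that $y$ has an *$(a,h)$-ramp ending at $s$* if

$$y(t)=O(aR^{-h})\quad(t\le s-m),\qquad y(s-m+i)=a_i(g_i+o(1))\quad(1\le i\le m).$$

If the first condition holds and $a\ge R^h$, then (4.1) shows that the inputs $a_i\mathbf e_i$ create such a ramp. Geometrically growing inputs are also used for identification in [3].

**Absorption.** Suppose that such a ramp exists. Fix $T'>T\ge2s$ and a target signal $p^*$ that vanishes up to time $T$. Start with $c=1$. For $t=T+1,\dots,T'$, perform two operations:

1. With $q=1/c$, steer to $y^*(t)=p^*(t)-\sum_{j=1}^tq_jy(t-j)$.
2. Measure $\Delta=(qy)(t)-p^*(t)$ and solve $\sum_i\gamma_i\,y(s-m+i)=\Delta$. Replace $c$ by $c+\gamma$, where $\gamma=\sum_i\gamma_iz^{t-(s-m+i)}$.

For large $R$ the ramp vectors are independent, and $\gamma_i=O(\|\Delta\|/a_i)$.

**Lemma 4.1.** *Suppose that $y=O(b)$ up to time $T$, with $b\ge1$. Put*
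$$b(t)=\max\{b,\ \|p^*(t')\|:t'\le t\},\qquad D=R^hb(T')/a,$$
*and assume that $D\ge1$ and $D^{\lfloor T'/(T+1-s)\rfloor}\le b$. Then $\Delta=O(Rb(t))$ at step $t$. After that step, $p=y/c$ satisfies $p(t)=p^*(t)$, and the coefficients of degree at most $t$ obey*

$$p=p^*+O\big(b+R^{1-h}b(t)\big),\qquad1/c=O(b),\qquad y=O(Db(t)).\tag{4.3}$$

*If $p^*=0$, the first steering operation may be replaced by any input giving $y(T+1)=O(R^hb)$. Only the bound on the first $\Delta$ is then lost.*

**Proof:** We prove the claims by induction on $t$, together with $c=O(D)$.

Every term added to $c$ has degree at least $T+1-s>s$. The expansion $1/c=\sum_k(1-c)^k$ and the assumption on $D$ therefore give $q=O(b)$ up to degree $T'$.

Consider step $t$ before $c$ is changed. By (4.2) and (3.4),
$$p(t)=p^*(t)-(E^tp)(t)+O(Rb).$$
The earlier values of $p$ are $O(b(t))$, and $(I+E_0^t)^{-1}=O(1)$. Hence $\Delta=O(Rb(t))$. Thus $\gamma_i=O(D)$, and $c'=c+\gamma$ is $O(D)$.

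Now $y/c'=y/c-\gamma y/(cc')$. The polynomial $\gamma$ is divisible by $z^{t-s}$, and $cc'\equiv1$ modulo $z^{s+1}$. Therefore
$$y/c'\equiv p-\gamma y\pmod{z^{t+1}}.$$
At time $t$ the correction $\gamma y$ equals $\Delta$, so the new value of $p(t)$ is $p^*(t)$. At an earlier time, each $\gamma_i$ multiplies a value of $y$ that precedes $y(s-m+i)$, and that value is $O(a_iR^{-h})$. Earlier values of $p$ thus change by $O(R^{-h}\|\Delta\|)$. This proves the bound on $p$, and $y=cp$ gives the bound on $y$.

With the modified first step, $\Delta=O(R^hb)$. Then $\gamma=O(D)$ and the change in the earlier values of $p$ is $O(b)$, so the induction is unaffected. ∇

Absorption can also create the ramp for the next stage, without any further increase in amplitude.

**Lemma 4.2.** *In Lemma 4.1, let $b=a_m$, $p^*=0$ and $T'\ge T+m$, and use the first input $u(T)=R^hb\,\mathbf e_1$. Then $y=O(R^{hm}b)$ up to time $T'$, and $y$ has an $(R^hb,h)$-ramp ending at $T+m$.*

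**Proof:** By (4.1), $y(T+1)=R^hb(g_1+o(1))$. Lemma 4.1 applies with $D=R^{hm}$, which gives the first claim.

Let $\gamma_i^{(k)}$ be the coefficients found at step $T+k$. Then $\gamma_1^{(1)}=R^{hm}(1+o(1))$. Every other coefficient is $o(R^hb/a_i)$; for $k\ge2$ this follows from $\Delta=O(Rb)$ and $h>1$. Expanding $y=cp$ after step $T+j$, for $1\le j\le m$, gives
$$y(T+j)=\sum_{k=1}^j\sum_{i=1}^m\gamma_i^{(k)}\,p(s-m+i+j-k).$$
We have $p=y$ up to time $s$, and $p=O(a_m)$ throughout. Hence $p(s-m+i+j-k)=O(a_iR^{h(j-k)})$. The term with $i=k=1$ is $R^{hj}b(g_j+o(1))$, and all the others are $o(R^{hj}b)$. ∇

### 4.2 Control Scheme and Its Properties

Let $N$ be the least integer $N\ge12$ with
$$2\prod_{k=8}^{N-1}\lfloor k/2\rfloor\ge\mu+1.$$
Stirling's formula gives $N\sim\ln\mu/\ln\ln\mu$ as $\mu\to\infty$.

**Theorem 4.1.** *Under (A1)–(A4), for all large $R$, the four-phase controller below gives bounded signals, $e(t)\to0$, and*
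$$J(R)=O\big(R^{\,m(N+21)+5m^2}\big).$$

**Proof:** We specify and analyze the phases in order.

**Phase 1: Learning the first $2m$ delays.** Put $t_i=2m(i-1)+1$. Apply $u(t_i-1)=R^{4mi}\mathbf e_i$ for $1\le i\le m$, and zero input at the other times before $2m^2$. Let
$$\Phi_i=R^{-4mi}\sum_{j<2m}y(t_i+j)z^j,\qquad\Phi=[\Phi_1,\dots,\Phi_m].$$
By (4.1), $\Phi(0)=\Gamma+o(1)$, and the $j$th coefficient of $\Phi$ is $O(R^j)$. The same bound then holds for $\Phi^{-1}$. The values of $y$ before $t_i$ are $O(R^{4mi-2m-1})$.

For every $t>2m^2$, (3.3) now gives $E^t\Phi=O(R^{-2m})$ modulo $z^{2m}$. Multiplying by $\Phi^{-1}$ yields

$$E_j^t=O(1/R)\qquad(0\le j<2m).\tag{4.4}$$

So far $y=O(R^{5m^2})$. For Phases 2 and 3, reset the clock to zero and delete the old samples from the series $y$. Measure $y$ and $u$ in units of $R^{5m^2}$. The deleted samples contribute only $O(R)$, so (3.3), (3.4), (4.1) and (4.2) remain valid.

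**Phase 2: Propagating a ramp.** Put
$$h=1+1/N,\qquad b_k=R^{hmk},\qquad T_8=2m,\qquad T_{k+1}=\lfloor k/2\rfloor T_k.$$
We maintain the following property for $8\le k\le N$:

> Up to time $T_k$ we have $y=O(b_k)$, and there is an $(R^hb_{k-1},h)$-ramp ending at some $s_k\le T_k/2$.

The last amplitude of this ramp is $b_k$.

For $k=8$, create the ramp directly at times $1,\dots,m$, and then steer to zero until time $2m$. By (4.2) and (4.4), $y$ remains $O(b_8)$.

To pass from $k$ to $k+1$, apply Lemma 4.2 with $T=T_k$ and $T'=T_{k+1}$. Its hypothesis holds because $D=R^{hm}$ and $T_{k+1}/(T_k+1-s_k)\le k$. The new ramp ends at $T_k+m\le T_{k+1}/2$.

At the end of this phase, $T_N\ge m(\mu+1)$ and $y=O(R^\lambda)$, where $\lambda=m(N+1)\ge12m$.

**Phase 3: Learning all delays.** Directly create an $(R^{\lambda+3},3)$-ramp ending at $s'=T_N+m$. Then $y=O(R^{\lambda+3m})$.

Next, absorb from $s'$ to $2s'$ with zero target, using the last ramp of Phase 2. In Lemma 4.1 we have $b=R^{\lambda+3m}$ and $D\le R^{5m}$. Also $\lfloor2s'/(s'+1-s_N)\rfloor\le3$ and $D^3\le b$. Hence $y=O(R^{\lambda+8m})$.

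Finally, absorb from $2s'$ for $m$ blocks of $\mu+1$ steps, now using the new ramp. The target is $\alpha_i\mathbf e_i$ at the first time $\tau_i$ of block $i$ and zero elsewhere, where $\alpha_i=R^{\lambda+8m+2i}$. Here $b=R^{\lambda+8m}$, $D=R^{10m}$ and $T'\le3s'$. Lemma 4.1 applies because $D^2\le b$, and it gives $y=O(R^{\lambda+20m})$.

Take $c$ and $p$ as they stand at the end of block $i$. By (4.3), through the end of that block,
$$p=\alpha_i\mathbf e_iz^{\tau_i}+O(\alpha_iR^{-2}),\qquad1/c=O(\alpha_iR^{-2}).$$
For any $t>T'$, (3.3) gives $E^tp=c^{-1}E^ty=O(\alpha_i/R)$ on the same range. Reading the coefficient of degree $\tau_i+j$ gives $E_j^t\mathbf e_i=O(1/R)$ for $0\le j\le\mu$. Thus $E^t=O(1/R)$ at all later times.

**Phase 4: Tracking.** Return to the original units, and use (2.1) with the true reference $r$. Up to this point $x=O(R^\kappa)$, with $\kappa=5m^2+m(N+21)$. From now on, (3.3) gives
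$$\epsilon(t)=O\Big(R^{-1}\max_{s\le t}\|x(s)\|+R\Big).$$
By (2.2) and the stability of $A_m$,
$$\max_{s\le t}\|x(s)\|=O\Big(R^\kappa+R^{-1}\max_{s\le t}\|x(s)\|\Big).$$
For large $R$ this gives $x=O(R^\kappa)$ for all time. Then $u$ is bounded, $\epsilon\in L^2$ by Lemma 3.1, and $e(t)\to0$. ∇

**Remark 4.1.** The peak bound also holds when a disturbance of norm at most $1$ is added to the plant, provided that the estimate is frozen after Phase 3. During probing, $V$ then increases by $O(1)$ per step, so (2.3) still holds. The disturbance adds only $O(R)$ terms to (3.3), (4.1) and (4.2), and the peak estimates above are unchanged. Convergence of $e$ to zero is not claimed in this case.

## 5 Limits on Transient Performance

### 5.1 Two Inequalities for the Remaining Uncertainty

Assume $\underline\mu\ge2$ and put $K=\lfloor\underline\mu/2\rfloor$. For a series $f$, let $\|f\|_t$ be the Euclidean norm of its coefficients of degree at most $t$. For a signal with $y(0)=\mathbf e_1$, define

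$$Y_t=\max_{0\le s\le t}\|y(s)\|,\qquad\Lambda_t^2=\min_{q(0)=1}\big(\|q\|_t^2+\|qy\|_t^2\big),$$

where $q$ ranges over scalar series. Both sequences are nondecreasing and at least $1$. Write $\ell_t=\log_RY_t$ and $\lambda_t=\log_R\Lambda_t$.

The following lemma is proved in Appendix B.

**Lemma 5.1.** *For every $k\ge1$,*
$$\int_{\mathbb R^{mk}}Y_k^{-(k+m)}\prod_{t<k}\Lambda_t^{-(m-1)}\,dy(1)\cdots dy(k)<\infty.$$

We combine it with a Gaussian prior, a device also used for lower bounds in [3] and [10].

**Lemma 5.2.** *For every causal controller and all large $R$, there are data satisfying (A2)–(A4), with $r=0$, $x_m=0$ and $y(0)=\mathbf e_1$, such that*

$$(k+m)\ell_k\ge mk+\sum_{t<k}\lambda_t-o(1)\qquad(1\le k\le K).\tag{5.1}$$

*The $o(1)$ term does not depend on the controller.*

**Proof:** Fix $\Theta_2^*\in\mathcal G$. Take $\xi_{1,0}(0)=\xi_{1,K}(0)=1$, with all other components zero. By (3.2),
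$$y(t+1)=F\xi(t)+\Gamma u(t)+H\xi(t),\qquad H=-G\Theta_1^{*T}S^{-1}.$$
Give $H$ independent $\mathcal N(0,\sigma^2)$ entries. Choose $\sigma$ to be a fixed multiple of $R$, small enough that $\|\Theta_1^*\|\le R$ with probability at least $1/2$.

For $t<K$, the vector $\xi(t)$ contains $y(t),\dots,y(0)$ at delays $0,\dots,t$. Its only other nonzero entry is a $1$ in position $(1,K+t)$. Hence
$$\Big\|\sum_{i=0}^tq_i\xi(t-i)\Big\|^2=\|q\|_t^2+\|qy\|_t^2.$$
So $\Lambda_t$ is the distance from $\xi(t)$ to the span of $\xi(0),\dots,\xi(t-1)$.

The past observations reveal exactly the restriction of $H$ to this span. Conditionally on the past, $y(t+1)$ is therefore Gaussian with covariance $\sigma^2\Lambda_t^2I_m$. The joint density of $y(1),\dots,y(k)$ is at most $\prod_{t<k}(\sigma\Lambda_t)^{-m}$, and Lemma 5.1 gives
$$\mathbb E\Big[\sigma^{mk}Y_k^{-(k+m)}\prod_{t<k}\Lambda_t\Big]\le C\qquad(1\le k\le K),$$
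with $C$ depending only on $m$ and $K$.

By Markov's inequality, all $K$ random variables are at most $4KC$ with probability at least $3/4$. Some such outcome also has $\|\Theta_1^*\|\le R$. Taking logarithms proves (5.1). ∇

**Lemma 5.3.** *For every signal with $y(0)=\mathbf e_1$,*

$$\lambda_t\ge\ell_j-(j/t)\,\ell_t-o(1)\qquad(1\le j\le t\le K).\tag{5.2}$$

**Proof:** Let $\rho=Y_t^{-1/t}\le1$. For a polynomial $f$, let $\mathcal M(f)$ be the geometric mean of $|f|$ on $|z|=\rho$. This quantity is multiplicative. By Jensen's formula [11], $\mathcal M(f)\ge|f(0)|$ and $|f_s|\rho^s\le2^{\deg f}\mathcal M(f)$ for every coefficient $f_s$.

Let $q$ attain $\Lambda_t$, with $\deg q\le t$. Let $f$ be one component of $y$, truncated at degree $t$. The coefficients of $qf$ are at most $\Lambda_t$ up to degree $t$, and $O(\Lambda_tY_t)$ in higher degrees. Hence $|qf|=O(\Lambda_t)$ on $|z|=\rho$. Since $\mathcal M(q)\ge1$, we get $|f_s|\rho^s=O(\Lambda_t)$. Maximizing over the components and over $s\le j$ gives $Y_j\rho^j=O(\Lambda_t)$, which is (5.2). ∇

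### 5.2 Lower Bounds

**Theorem 5.1.** *Assume (A1)–(A4). If integers $w\ge2$ and $L\ge1$ satisfy $2mw^L\le\underline\mu$, then*
$$\nu^*\ge mL\Big(1-\frac{L(3+\ln w)}{w}\Big).$$
*In particular, $\nu^*\ge(1-o(1))\,m\ln\underline\mu/\ln\ln\underline\mu$ as $\underline\mu\to\infty$ with $m$ fixed.*

**Proof:** Use the data of Lemma 5.2. Since $e=x$, it suffices to bound $\ell_K$ from below, and we may assume $\ell_K\le mL$.

Let $j=mw^i$ and $k=wj$, where $0\le i<L$. Summing (5.2) over $j\le t<k$, and using $\lambda_t\ge0$ for $t<j$, gives
$$\sum_{t<k}\lambda_t\ge(k-j)\ell_j-mLj(1+\ln w)-o(1)\ge k\ell_j-mLj(2+\ln w)-o(1).$$
Also $m\ell_k\le mLj$, because $j\ge m$. Substituting in (5.1) and dividing by $k$ yields
$$\ell_k\ge\ell_j+m\Big(1-\frac{L(3+\ln w)}w\Big)-o(1).$$
Adding these $L$ inequalities proves the first claim.

For the second, put $X=\underline\mu/(2m)$, $w=\lceil\ln X\ln\ln X\rceil$ and $L=\lfloor\ln X/\ln w\rfloor$. Then $L\sim\ln\underline\mu/\ln\ln\underline\mu$ and $L(3+\ln w)/w\to0$. ∇

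Inequality (5.1) says, roughly, that the amplitude exceeds the average uncertainty by $m$ powers of $R$. Under certainty equivalence it exceeds the current uncertainty by at most one power. For $m\ge2$, the uncertainty must therefore keep growing.

**Theorem 5.2.** *Assume (A1)–(A4) and $\underline\mu\ge2$. Every consistent certainty-equivalence scheme satisfies*
$$\nu\ge(m-1)\ln\frac{\underline\mu}{4m}-m.$$

**Proof:** Use the data of Lemma 5.2. Apply (3.3) and (3.4) with a series $q$ attaining $\Lambda_t$. This gives $\epsilon(t)=O(R\Lambda_t)$ for $t\le K$. By (2.2), $Y_k=O(R\Lambda_k)$, that is, $\ell_k\le1+\lambda_k+o(1)$.

Put $\bar\lambda_k=(k+m)^{-1}\sum_{t<k}\lambda_t$. Then (5.1) gives
$$\bar\lambda_{k+1}-\bar\lambda_k=\frac{\lambda_k-\bar\lambda_k}{k+m+1}\ge\frac{m-1}{k+m+1}-\frac{m^2}{(k+m)(k+m+1)}-o(1).$$
Sum over $1\le k<K$, using $\bar\lambda_1\ge0$. Since (5.1) also gives $\ell_K\ge\bar\lambda_K-o(1)$, we obtain
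$$\ell_K\ge(m-1)\ln\frac{K+m+1}{m+2}-m-o(1).$$
Finally, $K+m+1\ge\underline\mu/2$ and $m+2\le2m$. ∇

## 6 Conclusions

For matched plants with a fixed number $m\ge2$ of inputs and controllability indices differing by at most one, the optimal transient exponent is asymptotic to $m\ln n/\ln\ln n$. Consistent certainty-equivalence schemes have exponents of order $m\ln n$. The optimal scheme uses the same least-squares estimator, so the improvement comes entirely from the choice of input.

The results concern large $R$ for each fixed reference model, and our constants separate the two exponents only at very large $n$. Open problems include the exact constant for least squares, the case of strongly unequal indices, and the case where $m$ grows with $n$.

## Appendix A: Proof of Lemma 3.3

Put $l=\mu+1$ and $Q=144ml\beta^2$. For each $t$ with $W(t)>1$, let $\tau\le t$ be the last time at which $W$ increased. Let $\phi$ be the row belonging to $\tau$, and put $\phi^t=z^{t-\tau}\phi/\beta$. Then
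$$|(\phi^tv)(s)|\le1\quad(s<t),\qquad|(\phi^tv)(t)|\ge W(t)/\beta.$$

**Claim.** *Let $1\le k\le3l$, and let $\mathcal S$ be a set of times at which $W\ge Q$. Suppose that either (a) $W(t)\ge QW(t-k)$ for all $t\in\mathcal S$, or (b) $\deg\phi^t<k$ for all $t\in\mathcal S$. Then $|\mathcal S|<2mk$.*

The proof is the determinant argument that bounds the eluder dimension of linear functions [12]. Put $d=mk$, and suppose that $\mathcal S$ has $2d$ elements. Let $\psi_t\in[-1,1]^d$ stack $v(t),\dots,v(t-k+1)$, divided by $W(t)$. Let $\theta_t$ stack the first $k$ coefficients of $\phi^t$, so that $\|\theta_t\|\le1$.

For $s,t\in\mathcal S$, the number $\theta_t^T\psi_s$ differs from $(\phi^tv)(s)/W(s)$ by at most $1/Q$. With $\varepsilon=2/Q$ and $\delta=1/(2\beta)$, it follows that
$$|\theta_t^T\psi_s|\le\varepsilon\quad(s<t),\qquad|\theta_t^T\psi_t|\ge\delta.$$
Let $\Sigma_t=2d\varepsilon^2I+\sum_{s\in\mathcal S,\,s<t}\psi_s\psi_s^T$. Then $\theta_t^T\Sigma_t\theta_t\le4d\varepsilon^2$, so the Cauchy–Schwarz inequality gives $\psi_t^T\Sigma_t^{-1}\psi_t\ge\delta^2/(4d\varepsilon^2)$. Each of the $2d$ updates multiplies the determinant by at least this number. Bounding the final determinant by its trace gives
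$$\Big(\frac{\delta^2}{4d\varepsilon^2}\Big)^{2d}\le(1+\varepsilon^{-2})^d\le(2/\varepsilon^2)^d.$$
Hence $Q<46d\beta^2\le138ml\beta^2$, a contradiction. This proves the claim.

Set $t_0=0$, and let $t_i$ be the first time at which $W\ge QW(t_{i-1})$, if there is one. Then $W(t_i)\le\beta QW(t_{i-1})$. We count these times according to the gap $t_i-t_{i-1}$.

**Short gaps.** Let $k<l$ be a power of two, and consider the indices with $k\le t_i-t_{i-1}<2k$. Their intervals $[t_i,t_i+k)$ are disjoint. Their union satisfies (a) with $3k$ in place of $k$. There are therefore fewer than $6m$ such indices.

**Long gaps.** Consider the indices with $t_i-t_{i-1}\ge l$. Their intervals $[t_i,t_i+l)$ are disjoint. Since $W$ increases at $t_i$, their union satisfies (b) with $k=2l$. There are therefore fewer than $4m$ such indices.

The total number $I$ of times $t_i$, $i\ge1$, thus satisfies $I+1\le6m\lceil\log_2l\rceil+4m$. Finally, $\sup W\le Q(\beta Q)^I\le(\beta Q)^{I+1}$. ∇

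## Appendix B: Proof of Lemma 5.1

In this appendix, $C$ denotes constants depending only on $m$ and $k$. Put $d_t=\min_{q(0)=1}\|qy\|_t$, so that $1=d_0\le d_t\le\Lambda_t$. We show that, for $M\ge2$,

$$\int_{Y_k\le M}\prod_{t<k}d_t^{-(m-1)}\,dy\le CM^{k+m-1}(\ln M)^k.\tag{B.1}$$

Summing over dyadic ranges of $Y_k$ then proves the lemma.

**Removing a scalar factor.** Write $y=y_1f$, where $f=(1,f_2,\dots,f_m)^T$ and $f(0)=\mathbf e_1$. The change of variables from $y$ to $(y_1,f_2,\dots,f_m)$ is triangular with unit Jacobian. The numbers $d_t$ depend only on $f$, because $q\mapsto qy_1$ permutes the series with constant term $1$.

Fix $f$ and write $y_1=1+zg$. Apply Gram–Schmidt orthogonalization to $z^{k-1}f,\dots,zf,f$ modulo $z^k$. The resulting lengths are $d_0,\dots,d_{k-1}$, so the map $g\mapsto gf$ multiplies $k$-dimensional volume by $\prod_{t<k}d_t$. The values of $y_1$ with $Y_k\le M$ therefore occupy volume at most $CM^k/\prod_{t<k}d_t$. They exist only if $d_k\le CM$. The integral in (B.1) is thus at most

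$$CM^k\int_{d_k\le CM}\prod_{t<k}d_t^{-m}\,df\le CM^{k+m-1}\int_{d_k\le CM}\prod_{t=1}^kd_{t-1}^{-1}d_t^{-(m-1)}\,df.\tag{B.2}$$

**The Schur recursion.** We use the generalized Schur algorithm [13] and verify the facts needed. Set $f^{(0)}=f$. Given $f^{(t)}$, let $v_t=f^{(t)}(0)$, let $\Pi_t$ be the orthogonal projector onto $v_t^\perp$, and define
$$f^{(t+1)}=(I-\Pi_t)f^{(t)}+z^{-1}\Pi_tf^{(t)}.$$
In $\|qf^{(t)}\|_{j+1}$, the coefficient $q_{j+1}$ affects only the last component along $v_t$, and it can make that component zero. Hence
$$\min_{q(0)=1}\|qf^{(t)}\|_{j+1}=\min_{q(0)=1}\|qf^{(t+1)}\|_j.$$
Iterating gives $d_t=\|v_t\|$. Moreover, $v_t=v_{t-1}+\zeta_t$ with $\zeta_t=\Pi_{t-1}f^{(t-1)}(1)\perp v_{t-1}$. Thus $d_t^2=d_{t-1}^2+\|\zeta_t\|^2$.

By induction, $v_t$ depends only on $f(0),\dots,f(t)$. When the earlier coefficients are fixed, $\zeta_t$ is an affine function of $f(t)\in\mathbf e_1^\perp$, with linear part $\Pi_{t-1}\cdots\Pi_0$. The map $\Pi_0$ is the identity on $\mathbf e_1^\perp$. The map $\Pi_j:v_{j-1}^\perp\to v_j^\perp$ multiplies volume by the cosine of the angle between the two normals, which is $d_{j-1}/d_j$. The Jacobian of $f(t)\mapsto\zeta_t$ is therefore $1/d_{t-1}$. Consequently,
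$$\int_{d_t\le CM}d_{t-1}^{-1}d_t^{-(m-1)}\,df(t)\le\int_{\zeta\in\mathbb R^{m-1},\ \|\zeta\|\le CM}\frac{d\zeta}{(1+\|\zeta\|^2)^{(m-1)/2}}\le C\ln M.$$
Integrating (B.2) in the order $f(k),\dots,f(1)$ proves (B.1). ∇
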